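# Which Bandit Algorithm Wins an A/B Experiment? The Price of Each Data Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two bandit algorithms pool their data in an A/B experiment, the one that explores less can win despite being worse to deploy. We ask how far this problem can be repaired by pooling less often. Suppose that the two groups synchronize their data with probability $1/D$ after each of about $T$ timesteps, and that performance is averaged over a prior on the arms. We show that the Gittins index policy with discount factor $1-1/D$ never loses this experiment in expectation, and that every algorithm with this property acts as a Gittins policy when deployed. We then determine the regret of this policy, including the leading constant, for Bernoulli arms with uniform priors. If the expected number of synchronizations is $(\lambda+o(1))\log T$, its regret is $1+4\lambda+o(1)$ times the optimum. Hence the experiment selects an order-optimal algorithm if and only if it synchronizes $O(\log T)$ times. We also give a tight worst-case bound for deterministic schedules.

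## 1 Introduction

Online platforms decide which recommendation algorithm to deploy by running A/B experiments. The quantity of interest is the global treatment effect (GTE), which compares serving everyone with one algorithm to serving everyone with the other. During an experiment, however, both algorithms usually learn from a common dataset. The resulting error is known as symbiosis bias [1].

Li, Wang and Wang [2] show that this bias can reverse the outcome of the experiment. In their model, two bandit algorithms pool their samples after every timestep. The greedy algorithm has linear regret on its own, but it beats UCB and $\epsilon$-greedy because it receives their exploration for free. Among their open problems, they suggest synchronizing the data only at some timesteps.

This remedy is appealing. An algorithm that explores keeps the benefit until the next synchronization, while the platform retains much of the efficiency of a shared dataset. To evaluate the remedy, consider a platform that replaces its algorithm whenever a challenger wins an experiment. Such a platform can only settle on an algorithm that no challenger beats. We therefore ask:

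> *Which algorithms can never be displaced by the experiment, and how often can the data be pooled before these algorithms become poor ones to deploy?*

### 1.1 Overview of results

We study experiments that synchronize ("sync") with probability $1/D$ after each timestep, so that $M=T/D$ syncs are expected in $T$ timesteps. The design of [2] is the case $D=1$.

We first show that the experiment has an essentially unique winner, the Gittins index policy with discount factor $1-1/D$ (Theorem 1). The experiment thus rewards planning for $D$ timesteps, however long it runs.

Our main technical result computes the cost of deploying this winner (Theorem 2). For $K$ Bernoulli arms with uniform priors, its regret on $2T$ users is
$$
(1+o(1))\,\frac{K-1}{K+1}\left(\frac12\log^2 D+2M\log D\right)\qquad\text{as } D\to\infty .
$$
The second term is the price of synchronization, and it overtakes the first when $M$ is of order $\log T$. Beyond that point the winner beats algorithms that are better by an unbounded factor (Corollary 1). For example, with $D=\sqrt T$, an algorithm with regret $\Theta(\sqrt T\log T)$ beats UCB, whose regret is $O(\log^2T)$.

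Finally, we consider deterministic schedules (Theorem 3). If the groups are never isolated for more than $D$ timesteps, then for some prior every unbeaten algorithm has regret $\Omega(T/\sqrt D)$. One initial isolation period of length $D$ attains this rate.

### 1.2 Related work

**Experiments on learning algorithms.** Brennan et al. [1] compare designs that reduce symbiosis bias. Li, Wang and Wang [2] analyze the sign of the estimate for specific algorithms under full sharing. Meng, Chen and Gao [3] and Wen [4] avoid the bias by giving each algorithm its own history and reusing rewards across histories. We study designs between full sharing and isolation, and we allow arbitrary algorithms.

**Free riding and competition.** Free riding on exploration is studied in [5, 6]. Viewing a head-to-head comparison as a zero-sum game, and asking how good its optimal strategies are, goes back to Immorlica et al. [7]. The closest precedent for Theorem 1 is Remark 4 of Brânzei and Peres [8], who note that myopic play is optimal when competitors see all of each other's data. This is the case $D=1$. Their main results concern competitors who see actions but never rewards.

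**Discounted bandits.** Optimal discounted play can settle on an inferior arm [9, 10]. Theorem 2 quantifies the regret that this causes. Chang and Lai [11] and Russo [12] approximate the index for discount factors near one, and our stopping condition (4) is a Bernoulli counterpart of the boundary in [11]. The $\log^2$ term in Theorem 2 is the classical law of Lai [13], which we recover along the way. Our contribution is the term that grows linearly in the horizon, together with its consequence for experiments. We use the running minimum of the index as in Weber [14].

## 2 Problem formulation

### 2.1 Bayesian multi-armed bandit

There are $K\ge2$ Bernoulli arms with means $\mu_1,\dots,\mu_K$, and $\mu^*=\max_k\mu_k$. Except in Section 4, the means are independent and uniform on $[0,1]$. All expectations include this prior. Some averaging over instances is needed for our question, since on a fixed instance the winner is simply the algorithm that always pulls the best arm.

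An algorithm chooses arms using the data it has seen and private randomness. When algorithm $\mathcal A$ runs individually and pulls arms $I_1,I_2,\dots$, we write
$$
\rho_t(\mathcal A)=\mathbb E[\mu^*-\mu_{I_t}],\qquad R_n(\mathcal A)=\sum_{t=1}^n\rho_t(\mathcal A),\qquad R_n^*=\min_{\mathcal A}R_n(\mathcal A).
$$

### 2.2 Bandit algorithms under occasional data sharing

Fix $D>1$ and an integer $T\ge1$. Two algorithms $\mathcal A_1$ and $\mathcal A_2$ start with empty histories, and neither is told which group it serves. At each timestep:

1. Each algorithm pulls an arm and adds the reward to its own history.
2. With probability $1/D$, independently of everything else, a sync occurs. Each algorithm then receives all samples collected by the other.

The experiment is read out at the first sync at or after timestep $T$. Its expected length is $T+D-1$. We call the timesteps between consecutive syncs an *epoch*.

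### 2.3 Comparing two algorithms

As in [2], the target is
$$
\mathrm{GTE}(\mathcal A_1,\mathcal A_2)=R_{2T}(\mathcal A_1)-R_{2T}(\mathcal A_2).
$$
The estimate $\widehat{\mathrm{GTE}}(\mathcal A_1,\mathcal A_2)$ is the total reward of $\mathcal A_2$ in the experiment minus that of $\mathcal A_1$.

We say that $\mathcal A_2$ *beats* $\mathcal A_1$ if $\mathbb E[\widehat{\mathrm{GTE}}(\mathcal A_1,\mathcal A_2)]>0$. An algorithm is *unbeaten* if no algorithm beats it. A *sign violation* occurs when an algorithm beats another one that has smaller regret $R_{2T}$.

## 3 The winning algorithm and its regret

We treat $K$ as a constant. All proofs are in Appendix A.

### 3.1 Preliminaries on the Gittins index

Let $\beta=1-1/D$, and define the discounted regret and its minimum by
$$
J_D(\mathcal A)=\sum_{t\ge1}\beta^{t-1}\rho_t(\mathcal A),\qquad U(D)=\min_{\mathcal A}J_D(\mathcal A).
$$
Consider one arm with posterior $\pi$. For a stopping rule $1\le\tau\le\infty$ on its future rewards, let
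$$
w(\mu)=\mathbb E_\mu\Big[\sum_{t=1}^{\tau}\beta^{t-1}\Big]\in[1,D]
$$
be the discounted number of pulls when the mean is $\mu$. The Gittins index of the arm is
$$
\gamma=\sup_\tau\frac{\mathbb E_\pi[\mu\,w(\mu)]}{\mathbb E_\pi[w(\mu)]}.\tag{1}
$$
A *Gittins policy*, denoted $\mathtt{Git}_D$, always pulls an arm of largest index, with ties broken in any way. By the index theorem [15], starting from any independent posteriors, a policy minimizes discounted regret if and only if it almost surely acts as a Gittins policy.

### 3.2 The unbeaten algorithm

**Theorem 1.** *For every $D>1$, every $T\ge1$ and every algorithm $\mathcal A$,*
$$
\mathbb E\big[\widehat{\mathrm{GTE}}(\mathcal A,\mathtt{Git}_D)\big]\ \ge\ J_D(\mathcal A)-U(D)\ \ge\ 0 .
$$
*Hence every Gittins policy is unbeaten, and every unbeaten algorithm acts as a Gittins policy when it runs individually.*

The reason is that both algorithms begin each epoch with the same information. Exploration therefore gives an advantage only until the next sync. The chance that this advantage survives $t$ more timesteps is $\beta^t$.

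### 3.3 The regret of the unbeaten algorithm

Let $\kappa=(K-1)/(K+1)$.

**Theorem 2.** *As $D\to\infty$, uniformly over horizons $n\ge D$ and tie-breaking rules,*
$$
R_n(\mathtt{Git}_D)=(\kappa+o(1))\left(\frac12\log^2D+\frac nD\log D\right).\tag{2}
$$
*The optimal regret satisfies*
$$
R_n^*=\Big(\frac\kappa2+o(1)\Big)\log^2n\qquad\text{as }n\to\infty.\tag{3}
$$
*Moreover, for each $D_0$ there is $c>0$ such that $R_n(\mathtt{Git}_D)\ge cn$ for all $n$ and all $1<D\le D_0$.*

To see where the second term of (2) comes from, suppose that the leading arm has mean $z$ and another arm trails it by $\delta$. Let $r=\mathbb E_\pi(\mu-z)_+$ be the expected loss per timestep from abandoning the trailing arm. Lowering $\log r$ by a small amount $x$ takes about $2z(1-z)x/\delta^2$ pulls, each costing $\delta$. It saves about $Drx$. The arm should thus be abandoned when
$$
r\approx\frac{2z(1-z)}{D\delta}.\tag{4}
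$$
Integrating over $D^{-1/2}\le\delta\le1$ gives a permanent loss of $z(1-z)(\log D)/D$ per timestep.

The difficulty is that $r$ is exponentially sensitive to the number of samples. Knowing that number up to a factor $1+o(1)$, as in standard regret analysis, determines $r$ only up to a factor $D^{o(1)}$. We instead prove (4) directly. One direction uses a sequential test with two boundaries. The other uses an inequality that compares $w(\mu)$ across means and holds for every stopping rule.

### 3.4 Sign violation

**Corollary 1.** *Let $1<D\le T$ depend on $T$, let $M=T/D$, and suppose that $M/\log T\to\lambda\in[0,\infty]$. Then every sequence of unbeaten algorithms $\mathcal A_T$ satisfies*
$$
\frac{R_{2T}(\mathcal A_T)}{R^*_{2T}}\longrightarrow1+4\lambda .
$$
*For any constant $L<1+4\lambda$ and all large $T$, the policy $\mathtt{Git}_D$ beats every algorithm with regret at most $L R^*_{2T}$, and each such comparison is a sign violation.*

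Thus the winner is asymptotically optimal exactly when $M=o(\log T)$, and order-optimal exactly when $M=O(\log T)$. Under random syncing, the groups must be isolated for $\Omega(T/\log T)$ timesteps at a time on average.

## 4 Deterministic schedules

Now let the syncs occur after known timesteps $t_1<\dots<t_M=T$, and set $t_0=0$. Such an experiment never presents an algorithm with certain history sizes, so it does not determine the algorithm's individual run. We therefore measure deployment by $R^{\mathrm{all}}(\mathcal A)$, the expected total regret of the $2T$ users when both groups run $\mathcal A$ under the schedule.

**Theorem 3.** *Unbeaten algorithms exist for every deterministic schedule and every prior.*

*(a) If $t_j-t_{j-1}\le D$ for all $j$, there is a prior on two Bernoulli arms under which every unbeaten algorithm satisfies $R^{\mathrm{all}}(\mathcal A)\ge T/(12\sqrt D)$.*

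*(b) If $t_1=D$, then under every prior on $K$ Bernoulli arms, every unbeaten algorithm satisfies $R^{\mathrm{all}}(\mathcal A)\le CT\sqrt{K/D}$ for a universal constant $C$.*

Since regret $O(\sqrt{KT})$ is always achievable, $M$ equally spaced syncs can make the winner worse than optimal by a factor of order at least $\sqrt M$. Part (b) allows a sync after every timestep once the first epoch ends. The limiting resource is therefore the length of isolation, and a platform can spend it all at the start.

## 5 Discussion

An A/B experiment with shared data favors the algorithm that is optimal for the time until the next sync. Syncing less often improves the winner gradually, and Theorems 2 and 3 give the rate of improvement.

**Limitations.** Our comparisons are averaged over a prior, whereas those in [2] hold for each fixed instance. Like theirs, they concern the sign of an expectation, and the margin in Theorem 1 can be very small. The constant $\kappa$ is specific to uniform priors. We do not settle the conjecture in [2] that no experimental procedure of any kind preserves all signs.

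**Open problems.** It would be useful to characterize the algorithms that lose by at most a prescribed margin. Another question is whether a law like (2) holds when each sample is shared after a fixed delay, so that the groups never hold identical data.

## A Proofs

### A.1 Preliminaries

#### A.1.1 Notation

Constants $c,C>0$ may change between lines. They depend only on $K$ and on any subscripts. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

Each arm has an infinite tape of rewards, independent given its mean. After $N$ entries its posterior, or *state*, is $\pi=\mathrm{Beta}(a,b)$ with $a+b=N+2$. We put $m=a/(a+b)$ and $\nu=N+3$.

Let $\gamma_{k,N}$ be the index of arm $k$ after $N$ entries, and let $G_k=\inf_{N\ge0}\gamma_{k,N}$. Dropping the subscript $k$ for a generic arm, define
$$
\Lambda(z,x)=\mathbb E\big[(\mu-z-x)_+\mathbf 1\{G<z\}\big],\qquad\Lambda(z)=\Lambda(z,0),\qquad q(z)=\mathbb P(G<z<\mu).
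$$
Thus $\Lambda(z)$ is the expected loss from wrongly abandoning the arm for a known reward $z$. Since $\mu$ has density one,
$$
\Lambda(z)\ge\int_0^\infty(q(z)-x)_+\,dx=q(z)^2/2.\tag{5}
$$

#### A.1.2 Standard facts

**Fact 1** ([16]). In every state, $\mathbb E_\pi e^{\theta(\mu-m)}\le e^{\theta^2/(8\nu)}$ for all real $\theta$. Hence each tail of $\mu-m$ beyond $x$ has probability at most $e^{-2\nu x^2}$. Also $\mathrm{Var}_\pi(\mu)\le1/(4\nu)$, so $\pi(|\mu-m|\le\nu^{-1/2})\ge3/4$.

**Fact 2** ([17, 18]). Consider two instances that differ only in one arm, whose mean is $\mu$ or $\mu'$. Suppose a possibly randomized procedure stops almost surely, pulls this arm $N$ times, and outputs a number in $[0,1]$ with respective expectations $p$ and $p'$. Then $\mathbb E_\mu[N]\,\mathrm{kl}(\mu,\mu')\ge\mathrm{kl}(p,p')$.

**Fact 3** ([19, 20]). In $n$ timesteps, UCB pulls an arm with gap $\Delta>0$ at most $8(\log n)/\Delta^2+5$ times in expectation. The MOSS algorithm has regret at most $49\sqrt{Kn}$ on every instance.

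Each gap has prior density at most one on $(0,1]$. Fact 3 therefore gives
$$
R_n(\mathtt{UCB})\le K\int_0^1\min\{n\Delta,\ 8(\log n)/\Delta+5\}\,d\Delta\le C\log^2(2n).
$$
Averaging over a geometric horizon with mean $D$ yields
$$
U(D)\le C\log^2D\qquad(D\ge2).\tag{6}
$$

#### A.1.3 Properties of a single arm

The following two propositions are proved in Appendix A.6.

**Proposition 1.** *(a) In the setting of Fact 2, if $p=\mathbb E_\mu[N]/D>0$ and $p'=\mathbb E_{\mu'}[N]/D$, then $p'\le p\,(1+\sqrt{D\,\mathrm{kl}(\mu,\mu')})^2$. In particular, every stopping rule satisfies*
$$
w(\mu')\le w(\mu)\Big(1+\sqrt{D\,\mathrm{kl}(\mu,\mu')}\Big)^2\qquad\text{for all }\mu,\mu'\in(0,1).\tag{7}
$$
*(b) In every state, $0\le\gamma-m\le C\sqrt{\log(2+D/\nu)/\nu}$.*

By (b) and the strong law of large numbers, $\gamma_{k,N}\to\mu_k$. Hence $G_k\le\mu_k$ almost surely.

**Proposition 2.** *(a) For all $z$ and all $D\ge2$, we have $\Lambda(z)\le C(\log D)/D$.*

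*(b) Let $\xi=D^{-1/2}\log D$ and fix $\zeta\in(0,1/2)$. As $D\to\infty$, uniformly over $z\in[\zeta,1-\zeta]$, both $\Lambda(z)$ and $\Lambda(z,\xi)$ equal $(z(1-z)+o(1))(\log D)/D$.*

### A.2 Proof of Theorem 1

An epoch belongs to the experiment exactly when it starts by timestep $T$. This is known when the epoch starts. Condition on everything observed by either algorithm up to that point. The law of the means is then the posterior given the pooled samples, under which the arms are independent.

During the epoch, each algorithm follows a single-agent policy. The epoch lasts at least $t$ timesteps with probability $\beta^{t-1}$, independently of the rewards. Each algorithm's conditional expected regret in the epoch is therefore the discounted regret of its policy under the common posterior.

By the index theorem, $\mathtt{Git}_D$ minimizes this quantity. Hence every epoch contributes a nonnegative amount to $\mathbb E[\widehat{\mathrm{GTE}}(\mathcal A,\mathtt{Git}_D)]$. The first epoch contributes exactly $J_D(\mathcal A)-U(D)$, which proves the inequality.

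If $\mathcal A$ is unbeaten, then $J_D(\mathcal A)=U(D)$. The converse part of the index theorem shows that its individual run is a Gittins policy. ∎

### A.3 Proof of Theorem 2

Fix a Gittins policy, and let $u_t=\sum_{s\ge0}\beta^s\rho_{t+s}$. The policy is optimal from every history, so $u_t$ is the expected minimum discounted regret given the first $t-1$ samples. Additional samples can always be ignored, so $u_t$ is nonincreasing. Also $u_1=U(D)$ and $\rho_t=u_t-\beta u_{t+1}$. It follows that
$$
R_n=U(D)-u_{n+1}+\frac1D\sum_{t=2}^{n+1}u_t,\qquad u_t\ge D\liminf_{s\to\infty}\rho_s.\tag{8}
$$
We bound $u_t$ from both sides, using the identity
$$
K(K-1)\int_0^1z^{K-1}(1-z)\,dz=\kappa.\tag{9}
$$

**Lower bound on $u_t$.** For $i\ne k$, consider the event
$$
E_{ik}=\{G_k<G_i,\ \ \mu_k>\mu_i,\ \ \mu_j<G_i\text{ for all }j\ne i,k\}.
$$
On this event, the tape of every arm other than $i$ contains a state with index below $G_i$. The arm is never pulled from that state, so eventually only arm $i$ is pulled. Moreover, arm $k$ is the best arm. The events $E_{ik}$ are therefore disjoint, and Fatou's lemma and independence give
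$$
\liminf_s\rho_s\ge\sum_{i\ne k}\mathbb E[(\mu_k-\mu_i)\mathbf 1_{E_{ik}}]
=K(K-1)\,\mathbb E\big[\Lambda(G,\mu-G)\,G^{K-2}\big].
$$
By (5) and Proposition 2(a),
$$
\mathbb E[\mu-G]=\int_0^1q(z)\,dz\le C\sqrt{(\log D)/D}=o(\xi).
$$
Thus $0\le\mu-G\le\xi$ with probability $1-o(1)$. Restrict to this event and to $G\in[\zeta,1-\zeta]$, and apply Proposition 2(b). Letting $\zeta\to0$ and using (8) and (9), we obtain
$$
u_t\ge(\kappa-o(1))\log D\qquad\text{for all }t.\tag{10}
$$

**Upper bound on $u_t$.** Let $t\ge D/\log^2D$ and $N=\lfloor(t-2)/K\rfloor$. Put $Z_i=\gamma_{i,N}+1/t$. By Fact 1 and Proposition 1(b),
$$
\mathbb E(Z_i-\mu_i)^2\le C(\log\log D)/t.\tag{11}
$$
Some arm is pulled $N+1$ times before timestep $t$. Let $I$ be the first such arm. At its $(N+1)$st pull it has the largest index, so $G_j<Z_I$ for all $j\ne I$. One feasible continuation from timestep $t$ is to pull $I$ forever. Hence
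$$
u_t\le D\,\mathbb E[\mu^*-\mu_I]\le D\sum_{i\ne k}\mathbb E\Big[(\mu_k-\mu_i)_+\prod_{j\ne i}\mathbf 1\{G_j<Z_i\}\Big].
$$
Condition on the mean and tape of arm $i$, and write $z=Z_i$ and $W=(z-\mu_i)_+$. Each arm $j\ne i,k$ contributes a factor of at most $\min\{1,z+q(z)\}$. For any $\eta\in(0,1)$, inequality (5) bounds the factor from arm $k$ by
$$
\Lambda(z)+Wq(z)+\frac{W^2}2\le\Big(\sqrt{\Lambda(z)}+\frac W{\sqrt2}\Big)^2\le(1+\eta)\Lambda(z)+\frac{W^2}\eta .
$$
By (11), $Z_i-\mu_i\to0$ in $L^2$, uniformly in $t$. Also $\sup_zq(z)\to0$. We apply Proposition 2(b) for $z\in[\zeta,1-\zeta]$ and Proposition 2(a) elsewhere, and let $\zeta\to0$. Together with (9) and (11), this shows that for every $\eta>0$ and all large $D$,
$$
u_t\le(\kappa+\eta)\log D+C_\eta\frac Dt\log\log D\qquad\text{for all }t\ge D/\log^2D.\tag{12}
$$
By (6), the remaining terms satisfy
$$
\sum_{t<D/\log^2D}u_t\le CD.\tag{13}
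$$

**Computing $U(D)$.** For a fixed algorithm,
$$
\frac{dJ_D}{dD}=\frac1{D^2}\sum_{t\ge2}(t-1)\beta^{t-2}\rho_t\in[0,1].
$$
So $U$ is Lipschitz. Wherever $U$ is differentiable, its derivative equals that of a minimizing algorithm:
$$
U'(D)=\frac1{D^2}\sum_{t\ge2}\beta^{t-2}u_t .
$$
We have $\sum_{t\ge D/\log^2D}\beta^{t-2}/t=O(\log\log D)$. Hence (10), (12) and (13) give $U'(D)=(\kappa+o(1))(\log D)/D$. Integrating,
$$
U(D)=(\kappa/2+o(1))\log^2D.\tag{14}
$$

**Combining the bounds.** For $n\ge D$, bound (12) gives $u_{n+1}=O(\log D)$. The last term of (12) contributes at most
$$
C_\eta\log\log D\,\big(\log\log D+\log(2n/D)\big)=o\big((n/D)\log D\big)
$$
to (8), uniformly in $n\ge D$. Substituting (10) and (12)–(14) into (8) proves (2).

Taking $D=n$ in (2) gives the upper bound in (3). For the lower bound, follow an optimal $n$-step algorithm and then act arbitrarily. This shows $U(D)\le R_n^*+D\beta^n$. With $D=n/\log n$ the last term is at most one, and (14) applies.

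**Bounded $D$.** By Proposition 1(b), there is an $N_0$ such that $N_0$ initial failures bring the index below $1/4$ for all $D\le D_0$. Consider the event that $\mu_1\in[1/2,2/3]$, that $\mu_2\in[3/4,7/8]$, that the posterior mean of arm 1 always exceeds $1/4$, and that all other tapes begin with $N_0$ failures. It has positive probability, which does not depend on $D$. On this event, eventually only arm 1 is pulled. Thus $\liminf_s\rho_s\ge c$, and (8) gives $R_n\ge cn$. ∎

### A.4 Proof of Corollary 1

By Theorem 1, we may apply Theorem 2 to $\mathcal A_T$ with $n=2T$. If $\lambda<\infty$, then $\log D=(1+o(1))\log T$, and dividing (2) by (3) gives the limit $1+4\lambda$.

If $\lambda=\infty$, Theorem 2 gives $R_{2T}(\mathcal A_T)\ge cM\log(2D)$. The ratio is then at least $cM/\log T$ when $D\ge\sqrt T$, and at least $c\sqrt T/\log^2T$ otherwise. Both bounds diverge.

For large $T$, an algorithm with regret at most $LR^*_{2T}$ thus has smaller regret than every Gittins policy. It is therefore not a Gittins policy, so $J_D(\mathcal A)>U(D)$ and Theorem 1 applies. ∎

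### A.5 Proof of Theorem 3

Call a policy *epoch-optimal* if it minimizes expected regret within the current epoch, given the pooled history. As in Appendix A.2, an algorithm that is epoch-optimal in every epoch is unbeaten.

Conversely, let $\mathcal A$ be unbeaten. Consider the challenger that runs $\mathcal A$ for $j-1$ epochs and is epoch-optimal afterwards. By symmetry, the first $j-1$ epochs are tied in expectation, and the challenger loses no later epoch in expectation. Hence, when both groups run $\mathcal A$, it is almost surely epoch-optimal in epoch $j$.

**Part (a).** Let $\Delta=1/(4\sqrt D)$ and $\mu_1=1/2$. Let $\mu_2=1/2+\Delta$ with probability $1/6$, and $\mu_2=1/2-\Delta$ otherwise.

Consider an epoch that starts with no samples of arm 2. Let $n_+$ and $n_-$ be a policy's expected numbers of pulls of arm 2 in this epoch under the two instances. By absolute continuity, both vanish or neither does. We have
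$$
\mathrm{kl}(\tfrac12-\Delta,\tfrac12+\Delta)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2=\frac1D .
$$
Applying Proposition 1(a) to the number of pulls divided by $D$ gives $n_+\le4n_-$. The gain over always pulling arm 1 is therefore $\Delta(n_+-5n_-)/6\le-\Delta n_-/6$.

So an epoch-optimal policy does not pull arm 2. By induction, arm 2 is never pulled, and the regret is $2T\Delta/6=T/(12\sqrt D)$.

**Part (b).** By Fact 3, each group's expected regret in the first epoch is at most $49\sqrt{KD}$. In any later epoch, a group could choose one of its first $D$ pulls uniformly at random and repeat that arm. This has expected regret at most $49\sqrt{K/D}$ per timestep, and epoch-optimal play does at least as well. Summing over both groups proves the claim. ∎

### A.6 Proofs of the single-arm properties

#### A.6.1 Proof of Proposition 1

**Part (a).** Put $y=p'/p$ and $x=D\,\mathrm{kl}(\mu,\mu')$. Since $(1-p)\log\frac{1-p}{1-p'}\ge p'-p$, Fact 2 gives
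$$
y-1-\log y\le x.
$$
The left side increases for $y\ge1$. It is at least $x$ at $y=1+x+\sqrt{2x}$, because $1+x+\sqrt{2x}\le e^{\sqrt{2x}}$. Therefore $y\le(1+\sqrt x)^2$.

For (7), let $H$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $D$. Pull the arm $N=\min\{\tau,H\}$ times and output $\mathbf 1\{H\le\tau\}$. Then $\mathbb E_\mu N=w(\mu)$, and the output has expectation $w(\mu)/D$.

**Part (b).** Taking $\tau=1$ in (1) gives $\gamma\ge m$. For the upper bound, let $\mu$ and $\mu'$ be independent draws from $\pi$. Then
$$
\mathrm{kl}(\mu,\mu')\le\mathrm{kl}(\mu,\mu')+\mathrm{kl}(\mu',\mu)=(\mu-\mu')(\operatorname{logit}\mu-\operatorname{logit}\mu').
$$
Both factors on the right are centered and log-concave, so their fourth moments are at most a constant times their squared variances [21]. Also,
$$
\mathrm{Var}(\mu)=\frac{ab}{(a+b)^2\nu},\qquad \mathrm{Var}(\operatorname{logit}\mu)=\psi_1(a)+\psi_1(b)\le\frac2a+\frac2b,
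$$
where $\psi_1$ is the trigamma function. By the Cauchy–Schwarz inequality, $\mathbb E[\mathrm{kl}(\mu,\mu')^2]\le C/\nu^2$.

Fix a stopping rule and let $h=w/\mathbb E_\pi w$. By (7) and Jensen's inequality,
$$
h(\mu')\le2\Big(1+D\int\mathrm{kl}(\mu,\mu')\,\pi(d\mu)\Big).
$$
The probability measure $\tilde\pi=h\pi$ therefore satisfies
$$
\mathrm{KL}(\tilde\pi\|\pi)\le\log\mathbb E_\pi h^2\le C\log(2+D/\nu).
$$
Fact 1 and the variational formula for relative entropy give $\mathbb E_{\tilde\pi}\mu-m\le\sqrt{\mathrm{KL}(\tilde\pi\|\pi)/(2\nu)}$. Since $\mathbb E_{\tilde\pi}\mu$ is the ratio in (1), the claim follows. ∎

#### A.6.2 Proof of Proposition 2

We may assume $0<z<1$, since otherwise $\Lambda(z)=0$. For a state with $m\le z$, define
$$
\sigma^2=z(1-z),\quad\delta=z-m,\quad v=\nu\delta^2,\quad d=\delta+\nu^{-1/2},\quad r=\mathbb E_\pi(\mu-z)_+ .
$$
Let $Q$ be the probability measure $(\mu-z)_+\pi(d\mu)/r$, and let $X=\operatorname{logit}\mu-\operatorname{logit}z$.

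**Step 1: Posterior estimates.** We claim that
$$
Q(X\le x)\le e\,\nu d\,x\qquad(x\ge0),\tag{15}
$$
$$
c_\zeta\,\nu^{-1/2}e^{-C_\zeta v}\le r\le\min\{\nu^{-1/2},e^{-2v}\},\tag{16}
$$
where the lower bound in (16) assumes $z\in[\zeta,1-\zeta]$.

Under $Q$, the density $g$ of $X$ is proportional to $(\mu-z)\mu^a(1-\mu)^b$. For $0<x\le2/(\nu d)$,
$$
(\log g)'(x)\ge-\nu(\mu-m)\ge-\nu(\delta+x/4)\ge-\nu d .
$$
For $x\le1/(\nu d)$, integrating $g$ over $[x,x+1/(\nu d)]$ gives $g(x)\le e\nu d$. This proves (15), which is trivial for larger $x$.

The upper bound in (16) follows from Fact 1. For the lower bound, let $\hat\mu$ be the empirical mean, or $1/2$ if there are no samples. Then $|\hat\mu-m|\le\nu^{-1/2}$, and the posterior density is
$$
f(\mu)=f(\hat\mu)\,e^{-(\nu-3)\mathrm{kl}(\hat\mu,\mu)}.
$$
Fact 1 gives $f(\hat\mu)\ge3\sqrt\nu/8$. Now use $\mathrm{kl}(\hat\mu,\mu)\le(\mu-\hat\mu)^2/(\mu(1-\mu))$, and integrate $(\mu-z)f(\mu)$ over $[z,z+\zeta/(2\sqrt\nu)]$.

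**Step 2: A small index implies a small $r$.** We show that for each $\eta\in(0,1/4]$ there is $V_\eta\ge1$ such that every state with $\gamma<z$ satisfies
$$
Dr\le C\nu d,\tag{17}
$$
$$
Dr\le\frac{2\sigma^2+C\eta}{\delta}+\frac C\eta\qquad\text{if }v\ge V_\eta.\tag{18}
$$
Since $\gamma<z$, every stopping rule has $\mathbb E_\pi[(\mu-z)w(\mu)]\le0$. As $D\,\mathbb P_\mu(\tau=\infty)\le w(\mu)\le\mathbb E_\mu\tau$, this implies
$$
Dr\;\mathbb E_Q\big[\mathbb P_\mu(\tau=\infty)\big]\le\mathbb E_\pi\big[(z-\mu)_+\mathbb E_\mu\tau\big].\tag{19}
$$

Let $y_1,y_2,\dots$ be the future rewards. Let $\tau_1$ be the first $t$ with $\sum_{i\le t}(y_i-z)\le-B_1$. For $\mu>z$, we have $\mathbb E_\mu e^{-X(y_1-z)}=e^{-\mathrm{kl}(z,\mu)}\le1$. The maximal inequality for nonnegative supermartingales and (15) give
$$
\mathbb E_Q[\mathbb P_\mu(\tau_1<\infty)]\le\mathbb E_Qe^{-B_1X}\le e\nu d/B_1 .
$$
For $\mu<z$, Wald's identity gives $(z-\mu)\mathbb E_\mu\tau_1\le B_1+1$. Taking $\tau=\tau_1$ and $B_1=2e\nu d$ in (19) proves (17).

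For (18), set
$$
B_1=e\nu d/\eta^2,\qquad\theta=\delta/(\sigma^2+\delta),\qquad B_2=\eta/\theta .
$$
Let $\tau_2$ be the first $t$ with $\sum_{i\le t}(y_i-z+\delta/2)\le-B_2$, and take $\tau=\min\{\tau_1,\tau_2\}$. For $\mu\ge z$, monotonicity in $\mu$ and Bennett's bound give
$$
\log\mathbb E_\mu e^{-\theta(y_1-z+\delta/2)}\le\frac{\sigma^2\theta^2}{2(1-\theta)}-\frac{\theta\delta}2=0 .
$$
So $\mathbb P_\mu(\tau_2<\infty)\le e^{-\eta}$. The left side of (19) is therefore at least
$$
Dr(1-e^{-\eta}-\eta^2)\ge Dr\,\eta(1-2\eta).
$$

We next bound the right side. For $\mu\le m+\eta\delta$, Wald's identity gives
$$
(z-\mu)\mathbb E_\mu\tau_2\le(B_2+1)\frac{z-\mu}{z-\mu-\delta/2}\le\frac{2(B_2+1)}{1-2\eta}.
$$
By Fact 1, the remaining values $\mu<z$ contribute at most $(B_1+1)e^{-2\eta^2v}$. Since $\nu d\le2v/\delta$ when $v\ge1$, this is at most $\eta^2/\delta$ if $V_\eta$ is large enough. Substituting $B_2=\eta(\sigma^2/\delta+1)$ proves (18).

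**Step 3: Upper bounds on $\Lambda(z)$.** Stop the tape at the first state with $\gamma<z$. Then $\Lambda(z)$ is the expectation of $r$ at this state, counted as zero if there is no such state. Suppose a function $\varphi\ge0$ satisfies $Dr\le\mathbb E_\pi\varphi(\mu)$ at every state with $\gamma<z$. The tower property then gives
$$
D\Lambda(z)\le\int_0^1\varphi(\mu)\,d\mu.\tag{20}
$$

For part (a), take $\eta=1/4$. We have $Dr\le C/d$, by (18) if $v\ge V_\eta$, and otherwise by (17) and $\nu d^2=(1+\sqrt v)^2$. Also $Dr\le Dd$ by (16). Hence $Dr\le C\min\{\sqrt D,1/d\}$. Since $\pi(|\mu-z|\le d)\ge3/4$, we may take
$$
\varphi(\mu)=C\min\{\sqrt D,\ 1/|\mu-z|\}
$$
in (20). This proves (a).

For the upper bound in (b), fix $\eta\le1/4$ and enlarge $V_\eta$ so that $2e^{-2\eta^2V_\eta}\le\eta$. If $v<V_\eta$, then (16) and (17) force $\nu\ge c_{\eta,\zeta}D$. In that case $d\le A/\sqrt D$ for some $A=A_{\eta,\zeta}\ge4$. There are now two cases.

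- If $d\le A/\sqrt D$, then $Dr\le A\sqrt D\le2A\sqrt D\;\pi(|\mu-z|\le A/\sqrt D)$.
- Otherwise $v\ge V_\eta$, so (18) applies and $\delta\ge d/2\ge2/\sqrt D$. With posterior probability at least $1-\eta$, we then have $D^{-1/2}\le z-\mu\le(1+\eta)\delta$.

We may therefore take
$$
\varphi(\mu)=2A\sqrt D\,\mathbf 1\{|\mu-z|\le A/\sqrt D\}+\frac{2\sigma^2+C\eta}{z-\mu}\,\mathbf 1\{z-\mu\ge D^{-1/2}\}+\frac C\eta .
$$
By (20), $D\Lambda(z)\le(\sigma^2+C\eta)\log D+C_{\eta,\zeta}$. Since $\Lambda(z,\xi)\le\Lambda(z)$, it remains to bound $\Lambda(z,\xi)$ from below.

**Step 4: A small $r$ implies a small index.** Fix $\eta\in(0,1/4)$, and let $z\in[\zeta,1-\zeta]$. Call a state *regular* if
$$
\tfrac12D^{-1/2+\eta}\le\delta\le2D^{-\eta}\qquad\text{and}\qquad\sqrt{\log D}\le v\le\log^2D .
$$
For large $D$, regular states have $\nu\le D$. Define $F=Dr\delta/(2\sigma^2)$, so that (4) reads $F\approx1$. We prove three claims, uniformly over $z$ and over regular states as $D\to\infty$.

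1. If $F\le1-\eta$, then $\gamma<z$.
2. One more sample changes $F$ by a factor $1+o(1)$.
3. $\mathbb E_\pi(\mu-z-\xi)_+=(1-o(1))\,r$.

For $\mu\ge z$, since $\nu\delta\to\infty$,
$$
(\log f)'(\mu)=\frac{-(\nu-1)(\mu-m)+2\mu-1}{\mu(1-\mu)}\le-\nu\delta .
$$
Comparing likelihood ratios, $Y=\mu-z$ under $Q$ is stochastically dominated by a Gamma variable with shape 2 and rate $\nu\delta=v/\delta$. Thus
$$
\mathbb E_QY^2\le6\delta^2/v^2=o(\delta^2),\qquad Q(Y>\sqrt\delta)\le1/D.\tag{21}
$$

*Claim 1.* Let $S=\{\mu:|\mu-m|\le\delta v^{-1/4}\}$, which has posterior probability $1-o(1)$. For $\mu\in S$ and $z\le\mu'\le z+\sqrt\delta$, Taylor's theorem gives
$$
\mathrm{kl}(\mu,\mu')=(1+o(1))\frac{(\mu'-\mu)^2}{2\sigma^2}.
$$
Fix any stopping rule and let $w_0=\inf_Sw\ge1$. Apply (7) when $Y\le\sqrt\delta$, and use $w\le D$ otherwise. Since $D\delta^2\to\infty$, (21) yields
$$
\mathbb E_Qw\le(1+o(1))\,w_0\,\frac{D\delta^2}{2\sigma^2}.
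$$
Consequently,
$$
\mathbb E_\pi[(\mu-z)w(\mu)]\le r\,\mathbb E_Qw-(1-o(1))\delta w_0\le(F-1+o(1))\,\delta w_0\le-\eta\delta/2 .
$$
By (1), $\gamma\le z-\eta\delta/(2D)<z$.

*Claim 2.* A success multiplies $r$ by $\mathbb E_Q[\mu]/m$, and a failure multiplies it by $\mathbb E_Q[1-\mu]/(1-m)$. Both factors are $1+o(1)$ by (21). The value of $\delta$ changes by at most $1/\nu=o(\delta)$.

*Claim 3.* The left side equals $r\,\mathbb E_Q(1-\xi/Y)_+$. By (15),
$$
Q(Y\le\xi\log D)\le C_\zeta\,\nu d\,\xi\log D\le C_\zeta D^{-\eta}\log^4D=o(1),
$$
which proves the claim.

**Step 5: Lower bound on $\Lambda(z,\xi)$.** Let $N^*$ be the first position on the tape whose state is regular and has $F\in[1-2\eta,1-\eta]$. This is a stopping time, and by Claim 1, $N^*<\infty$ implies $G<z$. Conditioning on the state at $N^*$ and using Claim 3,
$$
\Lambda(z,\xi)\ge(1-o(1))\,\mathbb E\big[r_{N^*}\mathbf 1\{N^*<\infty\}\big].\tag{22}
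$$

We evaluate the right side by conditioning on the true mean. Let $\mu=z-\Delta$ with $D^{-1/2+\eta}\le\Delta\le D^{-\eta}$. Hoeffding's maximal inequality, applied on dyadic blocks, shows that the event
$$
|m-\mu|\le(\log D)^{1/8}\,\nu^{-1/2}\qquad\text{at every position with }\nu\le D
$$
fails with probability at most $C(\log D)\,e^{-c(\log D)^{1/4}}=o(1)$. We work on this event.

Consider the positions with $2\sqrt{\log D}\le\nu\Delta^2\le\frac12\log^2D$. All of them have $\delta=(1+o(1))\Delta$ and are regular. At the first of them, $v=O(\sqrt{\log D})$, so (16) gives
$$
F\ge c_\zeta D\delta^2v^{-1/2}e^{-C_\zeta v}\to\infty .
$$
At the last of them, (16) gives $F\le C_\zeta De^{-2v}\to0$. By Claim 2, $F$ cannot jump over $[1-2\eta,1-\eta]$. Hence $N^*<\infty$.

The state at $N^*$ is regular, so $|\delta-\Delta|\le(\log D)^{1/8}\delta/\sqrt v=o(\delta)$. Therefore
$$
r_{N^*}\ge(1-2\eta-o(1))\,\frac{2\sigma^2}{D\Delta}.
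$$
Substituting into (22) and integrating over the uniform prior,
$$
\Lambda(z,\xi)\ge(1-2\eta-o(1))\int_{D^{-1/2+\eta}}^{D^{-\eta}}\frac{2\sigma^2}{D\Delta}\,d\Delta=(1-2\eta-o(1))(1-4\eta)\,\frac{\sigma^2\log D}{D}.
$$
Letting $\eta\to0$ here and in Step 3 proves part (b). ∎
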